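\documentclass{article}

\usepackage[paper=a4paper,left=30mm,right=30mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\de}{\mathrm{\,d}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\title{Kendall bounds for absolute regularity under total positivity and conditional increasingness}
\author{Claude}
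\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We bound the dependence between two groups of random variables, measured in total variation, by bivariate Kendall's taus.
For every distribution that is multivariate totally positive of order two (MTP$_2$), we prove that the absolute regularity coefficient of two disjoint blocks satisfies
\(
    \beta(X_A,X_B)\leq\sum_{i\in A,\,j\in B}\tau(X_i,X_j).
\)
No moment or smoothness assumption is needed, and the constant \(1\) is optimal for all block sizes.
This is a total variation form of Newman's covariance inequality.
For conditionally increasing distributions, the bound holds with \(\tau\) replaced by \(K\tau\log^2(e/\tau)\), where \(K\) is an absolute constant.
It follows that a stationary sequence in either class is absolutely regular if its Kendall autocorrelations are \(O(k^{-a})\) for some \(a>2\).
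The exponent \(2\) is optimal: for every \(\omega_k\to\infty\) we construct a stationary MTP$_2$ sequence with Kendall autocorrelations \(O(\omega_k k^{-2})\) that is not even strongly mixing.
\end{abstract}

\section{Introduction}

Kendall's tau records only the relative order of two observations, and it can vanish for strongly dependent variables.
Under positive dependence it carries much more information.
Lehmann \cite{lehmann} showed that a positively quadrant dependent pair with \(\tau=0\) is independent.
Rockel \cite{rockel} recently obtained a sharp quantitative statement, conjectured in \cite{ansari}: every stochastically increasing copula \(C\) satisfies
\begin{equation}\label{eq:rockel}
    \xi(C)\leq\tau(C).
\end{equation}
Here \(\xi\) is Chatterjee's rank correlation \cite{chatterjee}, a mean squared distance between conditional and marginal distribution functions.
The proof estimates the probability that draws from two conditional laws appear in the wrong order.

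We ask whether such order violations control all of the dependence, and whether they do so for groups of variables.
For random elements \(X\) and \(Y\), the \emph{absolute regularity coefficient}
\[
    \beta(X,Y):=\dTV\bigl(P_{(X,Y)},P_X\otimes P_Y\bigr)
\]
is the largest error made in the probability of an event by treating \(X\) and \(Y\) as independent.
Given real random variables \(X_i\), we write \(X_A=(X_i)_{i\in A}\) and \(\tau_{ij}=\tau(X_i,X_j)\).

The classical way to pass from pairs to blocks is Newman's inequality \cite{newman}, see also \cite[Ch.~1]{bulinski}.
For associated square-integrable variables and Lipschitz functions \(f,g\), it states that
\begin{equation}\label{eq:newman}
    \bigl|\Cov(f(X_A),g(X_B))\bigr|
    \leq
    \sum_{i\in A}\sum_{j\in B}\operatorname{Lip}_i(f)\operatorname{Lip}_j(g)\Cov(X_i,X_j).
\end{equation}
Under association alone, it has no counterpart for measurable functions: an associated sequence can have exponentially decaying correlations and fail to be strongly mixing \cite{andrews}.
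Our main result provides this counterpart for distributions that are multivariate totally positive of order two (MTP$_2$), see Definition~\ref{def:mtp2}.
The class contains the Gaussian laws whose precision matrix has nonpositive off-diagonal entries, ferromagnetic pair-interaction models with arbitrary single-site distributions, and Markov chains with totally positive transition densities, see \cite{karlin,fallat}.

\begin{theorem}[MTP$_2$ implies \(\beta\leq\sum\tau_{ij}\)]
\label{thm:mtp2}
Let \((X_i)\) be a finite or countable MTP$_2$ family, and let \(A\) and \(B\) be disjoint sets of indices.
Then
\[
    \beta(X_A,X_B)\leq\sum_{i\in A}\sum_{j\in B}\tau_{ij}.
\]
For all finite nonzero sizes of \(A\) and \(B\), the constant \(1\) is optimal, even among exchangeable vectors.
\end{theorem}

The right-hand side involves only unconditional bivariate rank correlations across the two blocks.
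The dependence inside each block may be arbitrarily strong, and the law may be discrete or singular.
By comparison, the tensorization bounds for maximal correlation in \cite{peyre} assume control of the pairs under conditioning on other coordinates.
For two variables with a totally positive density, the inequality is a direct consequence of Nelsen's representation of \(\tau\) as an average of \(2\times2\) minors \cite{nelsen}.
We are not aware of an earlier bound of this kind for blocks of general MTP$_2$ variables.

To prove Theorem~\ref{thm:mtp2}, we extend the order-violation probability of \cite{rockel} to vectors by viewing it as the error probability of a matching problem.
Given the unordered coordinate pairs of two independent copies, the signs of the coordinate differences form a symmetric MTP$_2$ spin system.
The averaged correlations of this system are exactly the Kendall's taus.

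Our second result assumes only stochastic monotonicity, as does \eqref{eq:rockel}.
A vector is conditionally increasing (CI) if each coordinate is stochastically increasing in every group of other coordinates, see Definition~\ref{def:ci}.
This condition is weaker than having an MTP$_2$ density \cite{muller}.

\begin{theorem}[The Kendall bound under CI]
\label{thm:ci}
There is an absolute constant \(K\) such that, for every finite or countable CI family \((X_i)\) and all disjoint sets of indices \(A\) and \(B\),
\[
    \beta(X_A,X_B)\leq K\sum_{i\in A}\sum_{j\in B}\tau_{ij}\log^2\frac{e}{\tau_{ij}},
\]
where terms with \(\tau_{ij}=0\) are read as zero.
\end{theorem}

Example~\ref{ex:log} shows that at least one logarithmic factor is needed here.
Example~\ref{ex:andrews} shows that monotonicity in one direction, which suffices for \eqref{eq:rockel}, gives no such bound.

Since neither estimate depends on the dimension, both apply to the entire past and future of a time series.
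For a strictly stationary sequence \((X_i)_{i\in\Z}\), put
\[
    \tau_k:=\tau(X_0,X_k),
    \qquad
    \beta_n:=\beta\bigl((X_i)_{i\leq0},(X_j)_{j\geq n}\bigr),
    \qquad
    \alpha_n:=\sup_{E,F}|\Cov(\one_E,\one_F)|,
\]
where \(E\) and \(F\) range over the events determined by \((X_i)_{i\leq0}\) and \((X_j)_{j\geq n}\), respectively.
The sequence is \emph{absolutely regular} if \(\beta_n\to0\) and \emph{strongly mixing} if \(\alpha_n\to0\).
The first property implies the second, see \cite{bradley}.

\begin{theorem}[The critical decay exponent is \(2\)]
\label{thm:mixing}
\leavevmode
\begin{enumerate}
\item[(i)] Every strictly stationary MTP$_2$ sequence satisfies
\[
    \beta_n\leq\sum_{k\geq n}(k-n+1)\,\tau_k,\qquad n\geq1.
\]
For strictly stationary CI sequences, the same holds with \(K\tau_k\log^2(e/\tau_k)\) in place of \(\tau_k\).
In both classes, \(\tau_k=O(k^{-a})\) for some \(a>2\) implies absolute regularity.
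\item[(ii)] For all positive numbers \(\omega_k\to\infty\), there is a strictly stationary MTP$_2$ sequence with continuous marginals that satisfies \(\tau_k\leq\omega_k k^{-2}\) for all \(k\geq1\) and is not strongly mixing.
\end{enumerate}
\end{theorem}

We proceed as follows.
Section~\ref{sec:preliminaries} fixes the notation and the two dependence conditions.
Section~\ref{sec:mtp2} proves the order-violation bound for blocks, deduces Theorem~\ref{thm:mtp2}, and gives versions for several blocks and for covariances.
Section~\ref{sec:ci} proves Theorem~\ref{thm:ci} and ends with the two examples mentioned above.
Section~\ref{sec:mixing} proves Theorem~\ref{thm:mixing}.

\section{Preliminaries}
\label{sec:preliminaries}

For probability measures we use \(\dTV(\mu,\nu):=\sup_D|\mu(D)-\nu(D)|\).
If an increasing sequence of \(\sigma\)-algebras generates the underlying one, then the distances between the restrictions of \(\mu\) and \(\nu\) increase to \(\dTV(\mu,\nu)\).
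In particular, \(\beta(X_A,X_B)\) is the supremum of its values over finite subsets of \(A\) and \(B\).
It therefore suffices to prove Theorems~\ref{thm:mtp2} and~\ref{thm:ci} for finite blocks.

Let \(X,Y\) be real random variables, and let \((X',Y')\) be an independent copy of \((X,Y)\).
With \(\sgn0:=0\), define
\[
    \tau(X,Y):=\E[\sgn(X-X')\sgn(Y-Y')],
    \qquad
    \kappa(X,Y):=\sup_{x,y}\bigl|\Cov(\one_{\{X\leq x\}},\one_{\{Y\leq y\}})\bigr|.
\]
If the distribution function of the pair is a copula \(C\), we write \(\tau(C)\), \(\kappa(C)\), and \(\beta(C)\).
The symbols \(\kappa(X,Y\mid Z)\) and \(\beta(X,Y\mid Z)\) denote the coefficients of the conditional law given \(Z\), so they are functions of \(Z\).

Let \(\Pi(u,v):=uv\) and \(G:=C-\Pi\).
The formula \(\tau(C)=4\int C\de C-1\) can be rewritten as
\begin{equation}\label{eq:tau-G}
    \tau(C)=4\int G\de C+4\int G\de\Pi,
    \qquad\text{so that}\qquad
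    |\tau(C)|\leq8\kappa(C).
\end{equation}
A nonnegative concave function \(\Gamma\) on \([0,1]\) satisfies \(\Gamma(u)\geq\min\{u,1-u\}\sup\Gamma\) and \(\int_0^1\Gamma\geq\frac12\sup\Gamma\).
If \(C\) is concave in each variable, then so is \(G\), and \(G\) vanishes on the boundary of the square.
Using the two inequalities once in each variable gives
\begin{equation}\label{eq:concave}
    G(u,v)\geq\kappa(C)\min\{u,1-u\}\min\{v,1-v\}
    \qquad\text{and}\qquad
    \kappa(C)\leq\tau(C).
\end{equation}

We write \(\wedge\) and \(\vee\) for the coordinatewise minimum and maximum.
A function \(f\geq0\) is \emph{log-supermodular} if \(f(x)f(y)\leq f(x\wedge y)f(x\vee y)\) for all \(x,y\).
We use a definition of total positivity that does not require a density; see \cite{colangelo} for definitions of this type.

\begin{definition}[MTP$_2$]
\label{def:mtp2}
A random vector \((X_1,\dots,X_d)\) is \emph{MTP$_2$} if the probability mass function of \((\phi_1(X_1),\dots,\phi_d(X_d))\) is log-supermodular for all non-decreasing \(\phi_1,\dots,\phi_d\colon\R\to\R\) with finite ranges.
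\end{definition}

If \(X\) has a log-supermodular density with respect to a product of \(\sigma\)-finite measures, then \(X\) is MTP$_2$ and its marginal densities are log-supermodular.
Both facts follow from the four functions theorem, see \cite[Thm.~2.1 and Prop.~3.2]{karlin}.
Definition~\ref{def:mtp2} is preserved under limits in total variation.
We also need the FKG inequality \cite{fkg}: under a log-supermodular probability mass function on \(\{-1,1\}^d\), any two non-decreasing functions have nonnegative covariance.

\begin{definition}[CI, see \cite{muller}]
\label{def:ci}
Let \(I\subseteq\R\) be an interval.
A random vector \(X\) in \(I^d\) is \emph{conditionally increasing} if, for every \(i\) and every nonempty \(J\) with \(i\notin J\), the conditional law of \(X_i\) given \(X_J\) has a version \(Q_{i|J}\) such that \(x\mapsto Q_{i|J}(x,(-\infty,y])\) is coordinatewise non-increasing on \(I^J\) for every \(y\).
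\end{definition}

Subvectors of a CI vector are CI.
For almost every \(z\), the conditional law of the remaining coordinates given \(X_J=z\) is CI, with the kernels obtained from \(Q_{i|J\cup J'}\) by fixing \(z\).
Finally, let \(T\) be a coordinate and \(Z\) a vector of other coordinates.
Composing the kernels for the coordinates of \(Z\) one after another gives a version \(Q\) of the law of \(Z\) given \(T\) such that
\begin{equation}\label{eq:vector-si}
    t\mapsto\int p(z)\,Q(t,\de z)
    \quad\text{is non-increasing for every bounded non-increasing Borel function }p.
\end{equation}
A countable family is called MTP$_2$ or CI if all of its finite subvectors are.

\section{Order violations between totally positive blocks}
\label{sec:mtp2}

Let \(X\) and \(Y\) be random vectors, and let \((X',Y')\) be an independent copy of \((X,Y)\).
Define
\[
    \bar\tau(X,Y):=\dTV\bigl(P_{(X,Y,X',Y')},P_{(X,Y',X',Y)}\bigr).
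\]
Suppose that we see \(X\) and \(X'\), receive \(Y\) and \(Y'\) in random order, and have to match them.
The smallest possible error probability is \((1-\bar\tau)/2\).
For real variables with continuous marginals, matching the larger value with the larger value has error probability \((1-\tau)/2\), which is the average order-violation probability studied in \cite{rockel}.
In this sense \(\bar\tau\) extends Kendall's tau to vectors.
Projecting onto the first two components shows that
\begin{equation}\label{eq:beta-taubar}
    \beta(X,Y)\leq\bar\tau(X,Y).
\end{equation}

\begin{theorem}[Order-violation bound for blocks]
\label{thm:swap}
Let \(X\) be an MTP$_2$ random vector, and let \(A,B\) be disjoint sets of indices.
Then
\[
    \bar\tau(X_A,X_B)\leq\sum_{i\in A}\sum_{j\in B}\tau_{ij}.
\]
\end{theorem}

If \(|A|=|B|=1\), equality always holds, because the swap exchanges concordance and discordance.
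The proof reduces to the following lemma on binary variables.
Its first step, a comparison with the number of positive spins, is the device behind \eqref{eq:newman} and goes back to Lebowitz \cite{lebowitz}.

\begin{lemma}
\label{lem:binary}
Let \(\sigma\) have a log-supermodular probability mass function on \(\{-1,1\}^d\), and let \(A,B\) be disjoint.
Then
\[
    \beta(\sigma_A,\sigma_B)\leq\frac12\sum_{i\in A}\sum_{j\in B}\Cov(\sigma_i,\sigma_j).
\]
\end{lemma}

\begin{proof}
Assume \(A=\{1,\dots,m\}\).
Let \(\F_i\) be generated by \(\sigma_1,\dots,\sigma_i\), let \(\nu_i\) be the law of \(\sigma_B\) given \(\F_i\), and put \(p_i:=\Prob(\sigma_i=1\mid\F_{i-1})\).
For \(j\geq i\), define on \(\{0<p_i<1\}\)
\[
    a_{ij}:=\Prob(\sigma_j=1\mid\F_{i-1},\sigma_i=1)-\Prob(\sigma_j=1\mid\F_{i-1},\sigma_i=-1),
\]
and put \(a_{ij}:=0\) elsewhere.
Fixing coordinates preserves log-supermodularity, so the FKG inequality holds conditionally on \(\F_{i-1}\).
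In particular, \(a_{ij}\geq0\).

Fix an atom of \(\F_{i-1}\) with \(0<p_i<1\), and let \(\nu^\pm\) be the values of \(\nu_i\) for \(\sigma_i=\pm1\).
Let \(N(s)\) count the positive entries of \(s\in\{-1,1\}^B\).
For every \(D\subseteq\{-1,1\}^B\), the function \(N-\one_D\) is non-decreasing.
By the FKG inequality, its mean under \(\nu^+\) is at least its mean under \(\nu^-\), that is,
\[
    \nu^+(D)-\nu^-(D)\leq\int N\de\nu^+-\int N\de\nu^-=\sum_{j\in B}a_{ij}.
\]
Since \(\nu_{i-1}=p_i\nu^++(1-p_i)\nu^-\), the conditional mean of \(\dTV(\nu_i,\nu_{i-1})\) on this atom equals \(2p_i(1-p_i)\dTV(\nu^+,\nu^-)\).
On atoms with \(p_i\in\{0,1\}\) it is zero.
The triangle inequality therefore gives
\begin{equation}\label{eq:binary-beta}
    \beta(\sigma_A,\sigma_B)
    =\E\,\dTV(\nu_m,\nu_0)
    \leq\sum_{i\in A}\sum_{j\in B}\E[2p_i(1-p_i)a_{ij}].
\end{equation}

For \(l\in A\) and \(j\geq l\), we have
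\(
    \E[\sigma_j\mid\F_l]-\E[\sigma_j\mid\F_{l-1}]
    =a_{lj}\bigl(\sigma_l-\E[\sigma_l\mid\F_{l-1}]\bigr).
\)
Orthogonality of martingale increments now yields, for \(i\in A\) and \(j\in B\),
\[
    \Cov(\sigma_i,\sigma_j)
    =\sum_{l=1}^i\E[4p_l(1-p_l)a_{li}a_{lj}]
    \geq\E[4p_i(1-p_i)a_{ij}],
\]
because all terms are nonnegative and \(a_{ii}=1\) on \(\{0<p_i<1\}\).
Inserting this into \eqref{eq:binary-beta} proves the lemma.
\end{proof}

The next proof uses duplicate variables in the tradition of \cite{ginibre}.
For finite spin spaces, conditioning on the unordered pairs is the folding operation used in \cite{berg}.

\begin{proof}[Proof of Theorem~\ref{thm:swap}]
We may assume \(A\cup B=\{1,\dots,d\}\).
Suppose first that \(X\) takes finitely many values, with probability mass function \(f\).
Let \(X'\) be an independent copy.
Put \(\sigma_i:=\sgn(X_i-X_i')\) if \(X_i\neq X_i'\), and otherwise let \(\sigma_i\) be a fair sign, independent of everything else.
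Then
\begin{equation}\label{eq:spin-tau}
    \E[\sigma_i\sigma_j]=\tau_{ij}\qquad\text{for }i\neq j.
\end{equation}

Condition on \(X\wedge X'=x^-\) and \(X\vee X'=x^+\).
For \(s\in\{-1,1\}^d\), let \(x(s)\) have \(i\)th coordinate \(x_i^+\) if \(s_i=1\) and \(x_i^-\) if \(s_i=-1\).
Then \(X=x(\sigma)\) and \(X'=x(-\sigma)\), and the conditional law of \(\sigma\) is
\[
    \mu(s)=c\,f(x(s))\,f(x(-s)),
\]
where \(c\) depends only on \(x^-\) and \(x^+\).
The map \(s\mapsto x(s)\) preserves \(\wedge\) and \(\vee\), and \(s\mapsto x(-s)\) interchanges them.
Both factors are therefore log-supermodular in \(s\), and so is \(\mu\).
Moreover, \(\mu(s)=\mu(-s)\), so each \(\sigma_i\) has conditional mean zero.

Swapping \(X_B\) and \(X_B'\) amounts to replacing \(\sigma_B\) by \(-\sigma_B\).
Let \(\tilde\mu\) be the image of \(\mu\) under this map.
The marginal \(\mu_B\) is symmetric, so the map leaves \(\mu_A\otimes\mu_B\) invariant.
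Hence \(\mu\) and \(\tilde\mu\) have the same distance from \(\mu_A\otimes\mu_B\), and Lemma~\ref{lem:binary} gives
\[
    \dTV(\mu,\tilde\mu)
    \leq2\,\dTV(\mu,\mu_A\otimes\mu_B)
    \leq\sum_{i\in A}\sum_{j\in B}\E_\mu[\sigma_i\sigma_j].
\]
Now average over \((x^-,x^+)\).
The average of the left-hand side is at least \(\bar\tau(X_A,X_B)\), and that of the right-hand side is \(\sum\tau_{ij}\) by \eqref{eq:spin-tau}.

For general \(X\), apply this to the variables \(\phi_N(X_i)\), where \(\phi_N(x)\) is \(2^{-N}\lfloor2^Nx\rfloor\) truncated to \([-N,N]\).
The \(\sigma\)-algebras generated by \(\phi_N\) increase and generate the Borel sets, so the left-hand sides converge to \(\bar\tau(X_A,X_B)\).
Further, \(\sgn(\phi_N(x)-\phi_N(x'))\to\sgn(x-x')\) for all \(x,x'\).
The Kendall's taus thus converge by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mtp2}]
The inequality follows from \eqref{eq:beta-taubar} and Theorem~\ref{thm:swap}.
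For optimality, let \(|A|=m\), \(|B|=n\), and \(0<\varepsilon<1\).
With probability \(\frac12\), let the \(m+n\) coordinates be independent Bernoulli\((\varepsilon)\) variables, and otherwise let them all be zero.
This vector is exchangeable.
Its mass function is a multiple of a product mass function with additional mass at \(0\).
It is log-supermodular, because \(0\) is comparable with every point.
For binary variables, \(\tau_{ij}=2\Cov(X_i,X_j)\), which here equals \(\varepsilon^2/2\).
On the other hand,
\[
    \beta(X_A,X_B)
    \geq2\Cov\bigl(\one_{\{X_A\neq0\}},\one_{\{X_B\neq0\}}\bigr)
    =\tfrac12\bigl(1-(1-\varepsilon)^m\bigr)\bigl(1-(1-\varepsilon)^n\bigr).
\]
The ratio of the last expression to \(\sum\tau_{ij}=mn\varepsilon^2/2\) tends to \(1\) as \(\varepsilon\downarrow0\).
\end{proof}

Exact equality occurs for the extremal copulas of \cite[Prop.~4.3]{rockel}.
An ordinal sum of product copulas with interval lengths \(p_j\) has a log-supermodular density and satisfies \(\beta=\tau=\xi=1-\sum_jp_j^2\).
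We finish the section with two further forms of the bound, the second of which parallels \eqref{eq:newman}.

\begin{corollary}
\label{cor:forms}
Let \((X_1,\dots,X_d)\) be MTP$_2$.
\begin{enumerate}
\item[(i)] For every partition \(A_1,\dots,A_r\) of \(\{1,\dots,d\}\),
\[
    \dTV\Bigl(P_X,\bigotimes_{l=1}^rP_{X_{A_l}}\Bigr)
    \leq\sum_{l<l'}\sum_{i\in A_l}\sum_{j\in A_{l'}}\tau_{ij}.
\]
\item[(ii)] Suppose that the marginals are continuous with finite variances, and let \(s_i\) be the mean absolute deviation of \(X_i\) from a median.
Then, for disjoint \(A\) and \(B\),
\[
    \beta(X_A,X_B)\leq8\sum_{i\in A}\sum_{j\in B}\frac{\Cov(X_i,X_j)}{s_is_j}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By the triangle inequality, the distance in (i) is at most \(\sum_{l\geq2}\beta(X_{A_1\cup\dots\cup A_{l-1}},X_{A_l})\), and Theorem~\ref{thm:mtp2} applies to each term.
For (ii), Definition~\ref{def:mtp2} gives \(\Prob(X_j\leq y\mid a<X_i\leq b)\geq\Prob(X_j\leq y\mid b<X_i\leq c)\) whenever both conditions have positive probability.
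By this and the symmetric statement, the copula \(C\) of \((X_i,X_j)\) is concave in each variable.
If \(F_i\) is the distribution function of \(X_i\), then \(s_i=\int\min\{F_i,1-F_i\}\de x\).
Hoeffding's covariance formula, \eqref{eq:concave}, and \eqref{eq:tau-G} give
\[
    \Cov(X_i,X_j)=\iint G(F_i(x),F_j(y))\de x\de y\geq\kappa(C)s_is_j\geq\tfrac18\tau_{ij}s_is_j.
    \qedhere
\]
\end{proof}

\section{The Kendall bound under conditional increasingness}
\label{sec:ci}

Without total positivity we can no longer apply the FKG inequality to the signs.
Instead, we split \(\beta\) into conditional bivariate terms and bound each of them by a conditional value of \(\kappa\).
The main task is to compare these conditional values with the unconditional ones, uniformly in the number of conditioning variables.
We begin with a chain rule in which an exceptional event is counted only once.

\begin{lemma}[Localized chain rule]
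\label{lem:chain}
Let \(X=(X_1,\dots,X_m)\) and \(Y=(Y_1,\dots,Y_n)\) be arbitrary random vectors, and let \(\F_{i,j}\) be generated by \(X_1,\dots,X_i,Y_1,\dots,Y_j\).
For all events \(E_{ij}\in\F_{i-1,j-1}\),
\[
    \beta(X,Y)\leq\Prob\Bigl(\bigcup_{i,j}E_{ij}^c\Bigr)
    +\sum_{i,j}\E\bigl[\beta(X_i,Y_j\mid\F_{i-1,j-1})\one_{E_{ij}}\bigr].
\]
\end{lemma}

\begin{proof}
For random vectors \(S,T,Z\) with joint law \(P\), put \(P^\perp:=P(\de s\mid z)P(\de t\mid z)P(\de z)\).
Say that \(R=r(S,T,Z)\), with \(0\leq r\leq1\), \emph{decouples} \((S,T\mid Z)\) if \(rP\leq P^\perp\).
This notion is symmetric in \(S\) and \(T\).
If \(r_1\) decouples \((S,T_1\mid Z)\) and \(r_2\) decouples \((S,T_2\mid Z,T_1)\), then
\begin{align*}
    r_1r_2\,P(\de s,\de t_1,\de t_2,\de z)
    &\leq r_1\,P(\de s,\de t_1,\de z)\,P(\de t_2\mid t_1,z)\\
    &\leq P(\de s\mid z)\,P(\de t_1,\de t_2,\de z).
\end{align*}
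Thus \(r_1r_2\) decouples \((S,(T_1,T_2)\mid Z)\).

Let \(p\) and \(p^\perp\) be densities of \(P\) and \(P^\perp\) with respect to their average.
The three measures have the same \(Z\)-marginal, so almost all \(z\)-sections of \(p\) and \(p^\perp\) are densities of the corresponding conditional laws.
Hence \(r:=\min\{1,p^\perp/p\}\), with \(r:=1\) on \(\{p=0\}\), decouples \((S,T\mid Z)\) and satisfies \(\E[1-R\mid Z]=\beta(S,T\mid Z)\).

Choose \(R_{ij}\) in this way for \((X_i,Y_j\mid\F_{i-1,j-1})\).
By the product rule, \(\prod_jR_{ij}\) decouples \((X_i,Y\mid\F_{i-1,0})\), and then \(R:=\prod_{i,j}R_{ij}\) decouples \((X,Y)\) unconditionally.
It follows that \(\beta(X,Y)\leq\E[1-R]\).
Now use \(1-R\leq\sum_{i,j}(1-R_{ij})\one_{E_{ij}}\) on \(\bigcap_{i,j}E_{ij}\), and \(1-R\leq1\) elsewhere.
\end{proof}

For the bivariate terms we use the Calder\'on--Zygmund weak type estimate \cite[Chs.~II--III]{stein}: there is an absolute constant \(K_0\) such that every Schwartz function \(g\) on \(\R^2\) satisfies
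\begin{equation}\label{eq:cz}
    \bigl|\{|\partial_1\partial_2g|>s\}\bigr|\leq\frac{K_0}{s}\,\|\Delta g\|_{L^1},
    \qquad s>0,
\end{equation}
where the outer bars denote Lebesgue measure.
Separate concavity alone gives no \(L^1\) bound for the mixed derivative \cite{conti}.
For a copula, however, the mixed derivative is also bounded below.

\begin{lemma}
\label{lem:planar}
There is an absolute constant \(K_1\) such that every copula \(C\) that is concave in each variable satisfies \(\beta(C)\leq K_1\kappa\log^2(e/\kappa)\), where \(\kappa=\kappa(C)\).
\end{lemma}

\begin{proof}
Assume \(\kappa>0\), and put \(\ell:=\log(e/\kappa)\).
Let \(L(x):=1/(1+e^{-x})\), so that \(L'=L(1-L)\leq e^{-|x|}\), and define \(g(x,y):=G(L(x),L(y))\).
Since \(0\leq G(u,v)\leq\min\{u(1-u),v(1-v)\}\), we have
\begin{equation}\label{eq:g-bound}
    0\leq g(x,y)\leq\min\{\kappa,e^{-|x|},e^{-|y|}\}.
\end{equation}
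Fix \(y\), and put \(v=L(y)\) and \(u=L(x)\).
Then \(\partial_1g(x,y)=u(1-u)\partial_1G(u,v)\) for almost every \(x\).
The function \(\partial_1G(\cdot,v)\) is bounded and non-increasing.
Integrating by parts twice, we see that the variation of \(\partial_1g(\cdot,y)\) is at most
\[
    -\int_0^1u(1-u)\,\mathrm d_u\partial_1G(u,v)+\int_0^1|\partial_1G(u,v)|\de u
    =2\int_0^1G(u,v)\de u+2\max_uG(u,v).
\]
By \eqref{eq:g-bound}, this is at most \(4\min\{\kappa,e^{-|y|}\}\), whose integral over \(y\) is \(8\kappa\ell\).
The same argument applies to the other variable.
Hence the distribution \(\Delta g\) is a signed measure of total variation at most \(16\kappa\ell\).

Let \(\eta_\varepsilon\), \(0<\varepsilon<1\), be smooth probability densities supported in \(\{|x|+|y|\leq\varepsilon\}\).
By \eqref{eq:g-bound}, \(g*\eta_\varepsilon\) is a Schwartz function.
Its mixed derivative is \(f_\varepsilon=(\nu-w)*\eta_\varepsilon\), where \(\nu\) is the probability measure with distribution function \(C(L(x),L(y))\) and \(w(x,y):=L'(x)L'(y)\).
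Thus \(\int f_\varepsilon=0\) and \(f_\varepsilon\geq-\min\{1,e^{1-|x|-|y|}\}\).
Together with \eqref{eq:cz}, this gives
\[
    \bigl|\{f_\varepsilon<-s\}\bigr|\leq\min\Bigl\{2\log^2\frac es,\ \frac{16K_0\kappa\ell}{s}\Bigr\},
    \qquad0<s<1.
\]
We integrate the first bound over \((0,\kappa)\) and the second over \((\kappa,1)\), and obtain
\[
    \tfrac12\|f_\varepsilon\|_{L^1}
    =\int(f_\varepsilon)_-
    \leq2\kappa(\ell^2+2\ell+2)+16K_0\kappa\ell^2
    \leq(10+16K_0)\kappa\ell^2.
\]
Finally, \(\beta(C)\) is half the total variation of \(\nu-w\).
By lower semicontinuity, it is at most \(\liminf_{\varepsilon\downarrow0}\frac12\|f_\varepsilon\|_{L^1}\).
\end{proof}

Put \(\Phi(0):=0\), \(\Phi(t):=K_1t\log^2(e^2/t)\) for \(0<t\leq1\), and \(\Phi(t):=\Phi(1)\) for \(t>1\).
This function is concave and non-decreasing.
Conditional laws may have atoms, so the next lemma allows arbitrary marginals.
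A \emph{threshold function} is a function \(\one_{(-\infty,c)}+\theta\one_{\{c\}}\) with \(c\in\R\) and \(0\leq\theta\leq1\).
Under any law, there is a threshold function with any prescribed mean in \((0,1)\).

\begin{lemma}
\label{lem:pair}
Let \((S,T)\) be a CI pair, let \(\psi\colon\R\to[0,1]\) be non-increasing, and put
\(
    D:=\E\bigl|\E[\psi(S)\mid T]-\E\psi(S)\bigr|.
\)
\begin{enumerate}
\item[(i)] \(D\leq2\kappa(S,T)\).
\item[(ii)] If \(\psi\) is a threshold function and \(\frac14\leq\E\psi(S)\leq\frac34\), then \(\kappa(S,T)\leq2D\).
\item[(iii)] \(\beta(S,T)\leq\Phi(\kappa(S,T))\) and \(\kappa(S,T)\leq\tau(S,T)\).
\end{enumerate}
\end{lemma}

\begin{proof}
The function \(r(t):=\E[\psi(S)\mid T=t]-\E\psi(S)\) is non-increasing and centered, so
\(
    D=2\Cov(\psi(S),\one_{\{r(T)>0\}}).
\)
The set \(\{r>0\}\) is a lower interval, and \(\psi\) is a mixture of indicators of lower intervals.
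This proves (i).

Let \(F\) be the distribution function of \(S\).
For a threshold function \(\chi\), put
\[
    \Gamma_\chi(u):=\int_0^u\bigl(\E[\chi(T)\mid S=F^{-1}(a)]-\E\chi(T)\bigr)\de a.
\]
This function is concave and vanishes at \(0\) and \(1\).
Its integrand is constant on each interval \((F(c-),F(c))\).
Consequently,
\begin{equation}\label{eq:Gamma}
    \Cov(\psi(S),\chi(T))=\Gamma_\chi(\E\psi(S))
    \qquad\text{for every threshold function }\psi.
\end{equation}
Under the assumptions of (ii), we get
\(
    \frac14\max\Gamma_\chi\leq\Gamma_\chi(\E\psi(S))=\E[r(T)\chi(T)]\leq\frac12D.
\)
Since \(\kappa(S,T)\leq\sup_\chi\max\Gamma_\chi\) by \eqref{eq:Gamma}, this proves (ii).

For (iii), let \(U:=F(S-)+\zeta\,(F(S)-F(S-))\) with an independent uniform variable \(\zeta\), and define \(V\) from \(T\) with a further independent uniform variable.
Then \(U\) and \(V\) are uniform, and they determine \(S\) and \(T\) almost surely \cite{ruschendorf}.
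Let \(C\) be their copula, so that \(\beta(S,T)\leq\beta(C)\).
Ties are broken by independent fair signs, so \(\tau(C)=\tau(S,T)\).
Moreover, \(C(u,v)-uv=\Cov(\psi_u(S),\chi_v(T))\) for threshold functions \(\psi_u,\chi_v\) with means \(u,v\).
Hence \(\kappa(C)=\kappa(S,T)\).
By \eqref{eq:Gamma} and its symmetric version, \(C\) is concave in each variable.
Lemma~\ref{lem:planar} and \eqref{eq:concave} now give (iii).
\end{proof}

The following lemma shows that conditioning on other coordinates costs only a factor \(2\) in Lemma~\ref{lem:pair}(i).

\begin{lemma}
\label{lem:conditioning}
Let \((S,T,Z)\) be CI, where \(S\) and \(T\) are real and \(Z\) is a possibly empty vector.
For every non-increasing \(\psi\colon\R\to[0,1]\),
\[
    \E\bigl|\E[\psi(S)\mid Z,T]-\E[\psi(S)\mid Z]\bigr|\leq4\kappa(S,T).
\]
\end{lemma}

\begin{proof}
Let \(p(z,t)\) be the non-increasing version of \(\E[\psi(S)\mid Z=z,T=t]\), and let \(Q\) be as in \eqref{eq:vector-si}.
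Then \(\bar p(t):=\int p(z,t)\,Q(t,\de z)\) is a non-increasing version of \(\E[\psi(S)\mid T=t]\).
Let \(c\) be a median of \(T\).
For \(t\leq c\), monotonicity of \(p\) and \eqref{eq:vector-si} give
\[
    \int|p(z,t)-p(z,c)|\,Q(t,\de z)
    =\bar p(t)-\int p(z,c)\,Q(t,\de z)
    \leq\bar p(t)-\bar p(c).
\]
For \(t\geq c\), the integral is likewise at most \(\bar p(c)-\bar p(t)\).
Since \(\bar p(c)\) is a median of \(\bar p(T)\), Lemma~\ref{lem:pair}(i) yields
\[
    \E|p(Z,T)-p(Z,c)|
    \leq\E|\bar p(T)-\bar p(c)|
    \leq\E|\bar p(T)-\E\bar p(T)|
    \leq2\kappa(S,T).
\]
By Jensen's inequality, also \(\E|\E[\psi(S)\mid Z]-p(Z,c)|\leq2\kappa(S,T)\).
Adding the two bounds proves the lemma.
\end{proof}

Lemma~\ref{lem:pair}(ii) converts such increments back into \(\kappa\), provided that the threshold lies near the middle of the conditional law.
We use it twice, first with the medians of one block and then with the conditional medians of the other.

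\begin{proof}[Proof of Theorem~\ref{thm:ci}]
Denote the two blocks by \(X=(X_1,\dots,X_m)\) and \(Y=(Y_1,\dots,Y_n)\).
With \(\F_{i,j}\) as in Lemma~\ref{lem:chain}, put
\[
    \kappa_{ij}:=\kappa(X_i,Y_j),
    \qquad
    \kappa'_{ij}:=\kappa(X_i,Y_j\mid\F_{i-1,0}),
    \qquad
    \kappa''_{ij}:=\kappa(X_i,Y_j\mid\F_{i-1,j-1}).
\]

Choose threshold functions \(\chi_j\) with \(\E\chi_j(Y_j)=\frac12\), and define
\[
    M_{ij}:=\E[\chi_j(Y_j)\mid\F_{i,0}],
    \qquad
    D_{ij}:=|M_{ij}-M_{i-1,j}|,
    \qquad
    H_{ij}:=\{|M_{i-1,j}-\tfrac12|\leq\tfrac14\}.
\]
Then \(H_{ij}\in\F_{i-1,0}\).
On this event, Lemma~\ref{lem:pair}(ii) applies to the conditional law of \((Y_j,X_i)\) and gives \(\kappa'_{ij}\leq2\E[D_{ij}\mid\F_{i-1,0}]\).
By Lemma~\ref{lem:conditioning}, we conclude that
\begin{equation}\label{eq:first-stage}
    \E D_{ij}\leq4\kappa_{ij}
    \qquad\text{and}\qquad
    \E[\kappa'_{ij}\one_{H_{ij}}]\leq8\kappa_{ij}.
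\end{equation}

Next, choose a threshold function \(\psi_i\) with \(\F_{i-1,0}\)-measurable parameters such that \(\E[\psi_i(X_i)\mid\F_{i-1,0}]=\frac12\).
For this, place the threshold at the smallest conditional median.
Define
\[
    N_{ij}:=\E[\psi_i(X_i)\mid\F_{i-1,j}],
    \quad
    D'_{ij}:=|N_{ij}-N_{i,j-1}|,
    \quad
    E_{ij}:=H_{ij}\cap\{|N_{i,j-1}-\tfrac12|\leq\tfrac14\}.
\]
Lemma~\ref{lem:conditioning}, applied to the conditional law of \((X_i,Y_1,\dots,Y_j)\) given \(\F_{i-1,0}\), shows that \(\E[D'_{ij}\mid\F_{i-1,0}]\leq4\kappa'_{ij}\).
Further, \(E_{ij}\in\F_{i-1,j-1}\), and on this event Lemma~\ref{lem:pair}(ii) gives \(\kappa''_{ij}\leq2\E[D'_{ij}\mid\F_{i-1,j-1}]\).
With \eqref{eq:first-stage}, we obtain
\begin{equation}\label{eq:second-stage}
    \E[D'_{ij}\one_{H_{ij}}]\leq32\kappa_{ij}
    \qquad\text{and}\qquad
    \E[\kappa''_{ij}\one_{E_{ij}}]\leq64\kappa_{ij}.
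\end{equation}

Suppose that \(\sum_{i,j}(D_{ij}+D'_{ij}\one_{H_{ij}})\leq\frac14\).
Since \(M_{0j}=\frac12\), all events \(H_{ij}\) occur.
Since \(N_{i0}=\frac12\), all events \(E_{ij}\) then occur as well.
Markov's inequality therefore gives
\[
    \Prob\Bigl(\bigcup_{i,j}E_{ij}^c\Bigr)\leq4\,(4+32)\sum_{i,j}\kappa_{ij}.
\]
By Lemma~\ref{lem:pair}(iii), Jensen's inequality, and \eqref{eq:second-stage},
\[
    \E\bigl[\beta(X_i,Y_j\mid\F_{i-1,j-1})\one_{E_{ij}}\bigr]
    \leq\E\,\Phi(\kappa''_{ij}\one_{E_{ij}})
    \leq\Phi(64\kappa_{ij})
    \leq64\,\Phi(\kappa_{ij}).
\]
Lemma~\ref{lem:chain} now yields \(\beta(X,Y)\leq\sum_{i,j}\bigl(144\kappa_{ij}+64\Phi(\kappa_{ij})\bigr)\).
We have \(\kappa_{ij}\leq\tau(X_i,Y_j)\leq1\), and \(\log(e^2/t)\leq2\log(e/t)\) for \(0<t\leq1\).
The theorem follows with \(K=144+256K_1\).
\end{proof}

Two examples show how the conclusions depend on the hypotheses.

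\begin{example}[CI does not give a linear bound]
\label{ex:log}
For \(0<\eta<\frac1{10}\), put \(s:=uv/\eta\) and
\[
    G(u,v):=\frac\eta3\,\frac{s}{1+s}\,(1-u)(1-v).
\]
This function vanishes on the boundary of the unit square.
It is concave in each variable, as the product of an increasing concave function and a nonnegative decreasing affine one.
Differentiation gives
\[
    \partial_1\partial_2G
    =\frac13\left[(1-u)(1-v)\frac{1-s}{(1+s)^3}-\frac{u+v-2uv}{(1+s)^2}+\frac{\eta s}{1+s}\right].
\]
Each term in the bracket has absolute value at most \(1\), so \(C:=\Pi+G\) is a CI copula.
By \eqref{eq:tau-G} and \eqref{eq:concave}, \(\eta/24\leq G(\frac12,\frac12)\leq\tau(C)\leq8\eta/3\).
On the set where \(\eta\leq u\leq\frac1{10}\) and \(s\leq\frac1{10}\), we have \(v\leq\frac1{10}\) and \(\partial_1\partial_2G\geq\frac19\).
This set has area \(\frac{\eta}{10}\log\frac1{10\eta}\), and hence
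\[
    \beta(C)\geq\frac{\eta}{90}\log\frac1{10\eta}.
\]
Thus \(\beta(C)/\tau(C)\) grows at least like a constant times \(\log(1/\tau(C))\) as \(\eta\downarrow0\).
\end{example}

\begin{example}[One direction of monotonicity does not suffice]
\label{ex:andrews}
Consider the classical sequence \(X_n:=\sum_{l\geq0}2^{-l-1}\zeta_{n-l}\) with independent fair bits \(\zeta_l\), see \cite{andrews}.
It is an associated stationary Markov chain with uniform marginals, and \(X_n\) is stochastically increasing in its past.
We have \(X_n=2^{-n}(W+X_0)\), where \(W\) is uniform on \(\{0,\dots,2^n-1\}\) and independent of \(X_0\).
Two independent copies of \((X_0,X_n)\) are concordant if their values of \(W\) agree.
Otherwise concordance and discordance are equally likely.
Hence \(\tau_n=2^{-n}\).
However, \(X_0\) is almost surely a function of \(X_n\), so \(\beta(X_0,X_n)=1\) for every \(n\).
\end{example}

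\section{From the Kendall bounds to the critical exponent}
\label{sec:mixing}

The counterexample in Theorem~\ref{thm:mixing} places a mechanism like the one in the proof of Theorem~\ref{thm:mtp2} on infinitely many time scales.
At scale \(k\), a hidden switch changes about once in \(k\) steps and decides whether values in the top \(1/k\) of the distribution are allowed.
This creates a dependence of order one between blocks of length \(k\), but only one of order \(k^{-2}\) between single variables.
We add the switches by conditioning, which preserves total positivity.

\begin{definition}[Admissible sequences]
A sequence \(X=(X_i)_{i\in\Z}\) is \emph{admissible} if there is a stationary reversible Markov chain \((S_i)\) on a finite set, with strictly positive transition probabilities, such that the following hold.
Given the chain, the \(X_i\) are independent with densities \(f(\cdot\mid S_i)\) on \((0,1)\).
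These densities are step functions, and at least one of them is positive near \(1\).
The resulting finite-dimensional densities of \(X\) are log-supermodular.
\end{definition}

\begin{lemma}
\label{lem:step}
There is an absolute constant \(c_0>0\) with the following property.
For every admissible \(X\), there are a constant \(K_X\) and admissible sequences \(X^{(k)}\), defined for all large integers \(k\), such that:
\begin{enumerate}
\item[(i)] the finite-dimensional laws of \(X^{(k)}\) converge to those of \(X\) in total variation as \(k\to\infty\);
\item[(ii)] \(|\tau_n(X^{(k)})|\leq K_Xn^{-2}\) for all \(n\geq1\) and all large \(k\);
\item[(iii)] there are events \(E_k\) and \(F_k\), determined by \((X_i^{(k)})_{-k<i\leq0}\) and \((X_i^{(k)})_{k\leq i<2k}\), respectively, with \(\Cov(\one_{E_k},\one_{F_k})\to c_0\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(\mathsf P\) and \(\pi\) be the transition matrix and the stationary law of \((S_i)\).
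Put \(\varepsilon:=1/k\), and choose \(q\) with \(\Prob(X_0>q)=\varepsilon\).
The densities are constant near \(1\).
Hence, for large \(k\), we have \(\Prob(X_0>q\mid S_0=s)=\varepsilon a(s)\), where \(a\geq0\) does not depend on \(k\) and \(\int a\de\pi=1\).
Let \((R_i)\) be an independent stationary Markov chain on \(\{0,1\}\) with transition matrix \(\mathsf I+\varepsilon\Lambda\), where
\[
    \Lambda:=\begin{pmatrix}-1&1\\1&-1\end{pmatrix},
    \qquad\text{and put}\qquad
    \mathsf J:=\begin{pmatrix}1&0\\0&0\end{pmatrix}.
\]
We will obtain \(X^{(k)}\) by conditioning \(X\) on
\[
    \Omega_N:=\{X_i\leq q\text{ or }R_i=1\text{, for each }|i|\leq N\}
\]
and letting \(N\to\infty\).
Given \((S_i,R_i)=(s,r)\), the constraint at site \(i\) has probability \(z(s,r):=1-\varepsilon a(s)\one_{\{r=0\}}\).
Given also the constraint, \(X_i\) has density
\[
    f_k(x\mid s,r):=\frac{f(x\mid s)\,\one_{\{x\leq q\text{ or }r=1\}}}{z(s,r)}.
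\]
For bounded measurable \(g\), write \(\bar g(s,r):=\int g(x)f_k(x\mid s,r)\de x\).

\smallskip\noindent\emph{The transfer operator.}
We work in \(L^2(\bar\pi)\), where \(\bar\pi\) is the product of \(\pi\) and the uniform law on \(\{0,1\}\).
Functions of \((s,r)\) act by multiplication.
The operator
\[
    \mathsf T:=z^{1/2}\,\bigl(\mathsf P\otimes(\mathsf I+\varepsilon\Lambda)\bigr)\,z^{1/2}
\]
is self-adjoint and analytic in \(\varepsilon\) near \(0\).
At \(\varepsilon=0\), its eigenspace for the eigenvalue \(1\) is the two-dimensional space \(\mathcal H\) of functions of \(r\) alone.
All other eigenvalues have modulus less than \(1\).
The derivative of \(\mathsf T\) at \(0\), compressed to \(\mathcal H\), is \(\Lambda-\mathsf J\).
This matrix has eigenvalues \(b_0>b_1\) and orthonormal eigenvectors \(e_0>0\) and \(e_1\).

By Rellich's theorem \cite[Ch.~II, \S6]{kato}, an analytic family of symmetric matrices has analytic eigenvalues and an analytic orthonormal eigenbasis.
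Differentiating the eigenvalue equation at \(0\) shows that the two eigenvectors starting in \(\mathcal H\) diagonalize the compressed derivative.
Thus \(\mathsf T\) has eigenvalues and unit eigenvectors
\begin{equation}\label{eq:rellich}
    \lambda_j=1+\varepsilon b_j+O(\varepsilon^2),
    \qquad
    \varphi_j=e_j+O(\varepsilon),
    \qquad j=0,1.
\end{equation}
For small \(\varepsilon>0\), the remaining eigenvalues have modulus at most \(\theta\lambda_0\), with a fixed \(\theta<1\).
Here and below, \(\theta\) and the implied constants may depend on \(X\).

\smallskip\noindent\emph{The new sequence.}
For bounded measurable \(g_1,\dots,g_n\) and \(N\geq n\),
\[
    \E\Bigl[\prod_{i=1}^ng_i(X_i)\Bigm|\Omega_N\Bigr]
    =\frac{\langle z^{1/2},\mathsf T^{N+1}\bar g_1\mathsf T\cdots\mathsf T\bar g_n\mathsf T^{N-n}z^{1/2}\rangle}
          {\langle z^{1/2},\mathsf T^{2N}z^{1/2}\rangle}.
\]
As \(N\to\infty\), the operator \((\mathsf T/\lambda_0)^N\) converges to the projection onto \(\varphi_0\).
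The limit defines \(X^{(k)}\):
\begin{equation}\label{eq:transfer}
    \E\prod_{i=1}^ng_i(X_i^{(k)})
    =\lambda_0^{-(n-1)}\langle\varphi_0,\bar g_1\mathsf T\cdots\mathsf T\bar g_n\varphi_0\rangle.
\end{equation}
This is a hidden Markov sequence with conditional densities \(f_k\).
Its hidden chain has the strictly positive transition matrix \(\lambda_0^{-1}\varphi_0^{-1}\mathsf T\varphi_0\), which is reversible with respect to \(\varphi_0^2\bar\pi\).

The joint density of \((X_i,R_i)_{|i|\leq N}\) is log-supermodular, since \(\varepsilon\leq\frac12\).
The set \(\{(x,r):x\leq q\text{ or }r=1\}\) is closed under \(\wedge\) and \(\vee\), so conditioning on \(\Omega_N\) preserves this property.
So does passing to marginals.
The conditioned densities of \((X_1,\dots,X_n)\) are finite mixtures of products of the \(f_k\) with convergent weights, and they therefore converge pointwise.
Hence \(X^{(k)}\) is admissible.

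\smallskip\noindent\emph{Proof of (i).}
By \eqref{eq:rellich}, the new transition matrix tends to \(\mathsf P\otimes\mathsf I\), and the \(s\)-marginal of its stationary law tends to \(\pi\).
Also, \(\|f_k(\cdot\mid s,r)-f(\cdot\mid s)\|_{L^1}=O(\varepsilon)\).
These three facts give (i).

\smallskip\noindent\emph{Proof of (ii).}
Let \(g,h\) take values in \([0,1]\).
Uniformly in \(g\), the function \(\bar g\) is within \(O(\varepsilon)\) of a function of \(s\) alone.
Since \(e_0\) and \(e_1\) are orthogonal functions of \(r\) alone, \eqref{eq:rellich} gives \(\langle\bar g\varphi_0,\varphi_1\rangle=O(\varepsilon)\).
The same holds for \(h\).
Expanding \eqref{eq:transfer} in the eigenbasis, we find \(c>0\) such that
\[
    \bigl|\Cov\bigl(g(X_0^{(k)}),h(X_n^{(k)})\bigr)\bigr|
    \leq O(\varepsilon^2)\,e^{-cn\varepsilon}+\theta^n.
\]
The right-hand side is \(O(n^{-2})\) uniformly in \(\varepsilon\), because \(t^2e^{-ct}\) is bounded on \((0,\infty)\).
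Now (ii) follows from \eqref{eq:tau-G}.

\smallskip\noindent\emph{Proof of (iii).}
Let \(E_k\) and \(F_k\) be the events that no variable in the respective block exceeds \(q\).
For \(g=\one_{(0,q]}\), we have \(\bar g(s,r)=1-\varepsilon a(s)\one_{\{r=1\}}\).
Put
\[
    \tilde{\mathsf T}:=\bar g^{1/2}\mathsf T\bar g^{1/2},
    \qquad
    \psi_k:=\lambda_0^{-(k-1)}\,\bar g^{1/2}\,\tilde{\mathsf T}^{k-1}\,\bar g^{1/2}\varphi_0.
\]
By \eqref{eq:transfer},
\[
    \Cov(\one_{E_k},\one_{F_k})
    =\langle\psi_k,(\mathsf T/\lambda_0)^k\psi_k\rangle-\langle\psi_k,\varphi_0\rangle^2.
\]
The family \(\tilde{\mathsf T}\) is also analytic and self-adjoint, and it agrees with \(\mathsf T\) at \(\varepsilon=0\).
Its compressed derivative is \(\Lambda-\mathsf I\).
By the analogue of \eqref{eq:rellich}, \(\tilde{\mathsf T}^{k-1}\) converges to the operator that equals \(\exp(\Lambda-\mathsf I)\) on \(\mathcal H\) and zero on \(\mathcal H^\perp\).
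Therefore \(\psi_k\to\psi:=\exp(-b_0)\exp(\Lambda-\mathsf I)\,e_0\), and
\[
    \Cov(\one_{E_k},\one_{F_k})\longrightarrow c_0:=\exp(b_1-b_0)\,\langle\psi,e_1\rangle^2.
\]
This number does not depend on \(X\).
If it were zero, then \(e_0\) would be an eigenvector of \(\exp(\Lambda)\), hence of \(\Lambda\), and hence of \(\mathsf J\).
That is impossible, since both entries of \(e_0\) are positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixing}]
For \(k\geq n\), there are \(k-n+1\) pairs \((i,j)\) with \(i\leq0\), \(j\geq n\), and \(j-i=k\).
Part (i) thus follows from Theorems~\ref{thm:mtp2} and~\ref{thm:ci}.

For (ii), put \(\mathcal N(X):=\sup_{n\geq1}n^2|\tau_n(X)|/\omega_n\).
In the setting of Lemma~\ref{lem:step},
\[
    \limsup_{k\to\infty}\mathcal N(X^{(k)})\leq\mathcal N(X).
\]
Indeed, each term of the supremum converges by Lemma~\ref{lem:step}(i).
By Lemma~\ref{lem:step}(ii), the \(n\)th term is at most \(K_X/\omega_n\), which tends to zero.

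Let \(X^0\) consist of independent uniform variables, so that \(X^0\) is admissible and \(\mathcal N(X^0)=0\).
Put \(k_0:=1\).
For \(l\geq1\), define \(X^l:=(X^{l-1})^{(k_l)}\), where \(k_l>k_{l-1}\) is so large that
\begin{enumerate}
\item[(a)] \(\mathcal N(X^l)\leq\mathcal N(X^{l-1})+2^{-l}\);
\item[(b)] on windows of length \(3k_{l-1}\), the laws of \(X^l\) and \(X^{l-1}\) are within \(2^{-l}c_0/12\) in total variation;
\item[(c)] the events \(E_{k_l}\) and \(F_{k_l}\) have covariance at least \(c_0/2\) under the law of \(X^l\).
\end{enumerate}
By (b), all finite-dimensional laws converge in total variation as \(l\to\infty\).
The limits define a strictly stationary MTP$_2$ sequence \(X^\infty\) with absolutely continuous marginals.
By (a), \(\mathcal N(X^\infty)\leq1\), so \(\tau_n\leq\omega_nn^{-2}\) for all \(n\).

The events in (c) depend on a window of length less than \(3k_l\).
On this window, the laws of \(X^l\) and \(X^\infty\) are within \(c_0/12\) in total variation, again by (b).
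The covariance of two events changes by at most three times this distance.
Hence \(\alpha_{k_l}\geq c_0/4\) for every \(l\geq1\), and \(X^\infty\) is not strongly mixing.
\end{proof}

\end{document}
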